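# The Metric Generalized Minimum Spanning Tree Problem: Ratio Below 2ρ for Every Fixed Cluster Bound ρ ≥ 2, and 2ρ − 1 + ε for ρ ≥ 4

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Generalized Minimum Spanning Tree (GMST) problem with metric costs and clusters of at most $\rho$ vertices, for which Pop obtained the ratio $(2-2/n)\rho$. For every fixed $\varepsilon>0$ we give a deterministic polynomial time algorithm with ratio $(1+\varepsilon)(2\rho-1)$ for all $\rho\ge4$. Under the Unique Games Conjecture and $\mathcal P\neq\mathcal{NP}$, the constant $2\rho-1$ is optimal for each fixed $\rho\geq 4$. For $\rho=2$ and $\rho=3$ the algorithm has ratios $10/3+\varepsilon$ and $41/8+\varepsilon$.

**MSC:** 68W25, 90C27, 05C05.

**Keywords:** generalized minimum spanning trees, approximation algorithms, LP rounding, contention resolution.

## 1. Introduction

An instance of the *GMST problem* consists of a set $V$ of $n$ vertices, a partition of $V$ into *clusters* $V_1,\dots,V_m$, and rational edge costs $c$. A *transversal* is a set with exactly one vertex in every cluster. The task is to find a cheapest tree whose vertex set is a transversal. We write $OPT$ for its cost and $APP$ for the cost of the tree returned by an algorithm. The algorithm has *ratio* $\kappa$ if always $APP\le\kappa\, OPT$.

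Myung, Lee and Tcha [10] introduced the problem and showed that for general costs it has no polynomial time approximation unless $\mathcal P=\mathcal{NP}$. We use the two assumptions of Pop [12]:

**A1:** every cluster has at most $\rho$ vertices, where $2\le\rho\le n$;

**A2:** $c$ is a metric on $V$, positive on distinct vertices.

Pop, building on ideas of Slavík, proved the ratio $(2-2/n)\rho$ under these assumptions [12]; see also [13]. To our knowledge, no smaller constant than $2\rho$ has been published for any fixed $\rho$. Better ratios are known for clusters defined by a planar grid [4, 7]. For unbounded $\rho$, the recent Group Steiner Tree algorithms [3, 8] give the ratio $O(\log^2m)$ after doubling and shortcutting.

Our main result, Theorem 2, is the ratio $(1+\varepsilon)\kappa(\rho)$ under A1 and A2, where

$$\kappa(2)=\frac{10}3,\qquad \kappa(3)=\frac{41}8,\qquad \kappa(\rho)=2\rho-1\quad(\rho\ge4).$$

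Section 2 shows, assuming the Unique Games Conjecture, that beating $2\rho-1$ is NP-hard. Under that conjecture the approximation threshold is thus determined for every fixed $\rho\ge4$. A gap remains for $\rho=2,3$.

The algorithm of [12] fixes a transversal first and connects it afterwards. Ours changes the representatives while it builds the tree, so that any vertex can serve as a branching point.

Several ingredients come from earlier work. The shifted separation of distance scales, the linear program over trees of bounded size, the splitting of a tree into such trees, and their purchase at rates given by the linear program follow the Steiner tree algorithm of Li, Zeng, Zhang and Zhang [9]. Charging an edge for as long as it is needed goes back to [5]. Our rule inside a cluster is in the spirit of contention resolution [6], and our lower bound on $OPT$ resembles the pricing argument of [2]. The main new step is a rounding procedure that permits terminals to be replaced and uses only one vertex per cluster.

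## 2. A negative result

This section only provides the benchmark for the algorithm. Bansal and Khot [1] proved the following under the Unique Games Conjecture, a proof of which has been announced in [11]. For fixed $\rho\ge2$ and $\eta>0$, it is NP-hard to distinguish two kinds of $\rho$-uniform hypergraphs on $N$ vertices:

- *Yes:* there are disjoint sets $X_1,\dots,X_\rho$, each of size at least $(1-\eta)N/\rho$, such that every hyperedge has at most one vertex in each $X_j$.
- *No:* every vertex cover has at least $(1-\eta)N$ vertices.

**Theorem 1.** *Assume the Unique Games Conjecture. For fixed $\rho\ge2$ and $\varepsilon>0$, it is NP-hard to approximate the GMST problem under A1 and A2 within $2\rho-1-\varepsilon$.*

**Proof.** Compute a maximal matching of the hypergraph. Its vertices form a cover, so we may assume that there are at least $(1-\eta)N$ of them.

Build a tree with unit edges: a root, a child $h_i$ for each hypergraph vertex $i$, and $D$ leaves below each $h_i$. The GMST vertices are placed at points of this tree.

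- The root is a singleton cluster.
- Each matching edge $e$ gives a cluster placed at the points $h_i$, $i\in e$.
- Each hyperedge $e$, with each choice of one leaf below $h_i$ for every $i\in e$, gives a cluster placed at the chosen leaves.

The cost between distinct vertices is their tree distance plus $1/m$.

In the Yes case, the vertices outside $X_2\cup\dots\cup X_\rho$ form a cover of size at most $N/\rho+\eta N$. Use only leaves of this cover, and choose $h_i$ for every matched $i\in X_1$. At most $2\eta N$ cover vertices lack their point $h_i$. Hence $OPT\le DN(1/\rho+3\eta)+N+1$.

In the No case, take any solution and direct it towards the root. The vertices $i$ all of whose leaves are occupied form a cover, and at most $N/\rho$ points $h_i$ are occupied. Leaving an occupied leaf costs at least 1, and at least 2 if its parent is unoccupied. Hence $OPT\ge DN(2-2\eta-1/\rho)$.

The quotient of the two bounds tends to $2\rho-1$ as $\eta\to0$ and $D\to\infty$. ■

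## 3. An algorithm for clusters of bounded size

Assume A1, A2 and $m\ge2$. Put $q=3$ if $\rho=2$, $q=24/7$ if $\rho=3$, and $q=\rho$ otherwise. Then $\kappa(\rho)=\rho(2-1/q)$. For $0<\varepsilon\le1$ let

$$M=\lceil7/\varepsilon\rceil,\qquad L=152M^2,\qquad k=2^LM.$$

We fix a root $r\in V_1$ and delete the rest of $V_1$. The algorithm will try every $r$.

### 3.1 A covering linear program

Fix a transversal $R$, whose vertices are called *terminals*. Also fix a *shift* $(\sigma,\mu)\in\{0,\dots,L-1\}\times[1/4,1/2]$. Let $c_{\min}$ and $c_{\max}$ be the smallest and largest edge costs, and put

$$t_i=2^{\sigma+(i-1)L}c_{\min},\qquad i=0,\dots,I,$$

where $I$ is the first index with $t_I\ge4c_{\max}$.

The *graph of level $i$* joins terminals at distance at most $t_i$. Its components are the *classes* of level $i$. Classes of different levels are regarded as different objects. For a class $X$ of level $i$ put $t(X)=t_i$, and define its *ball*

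$$B(X)=\{v\in V: c(v,X)\le\mu t_i\}.$$

Balls of the same level are disjoint, and each ball below level $I$ lies in a ball of the next level.

A class is a *region* if it contains $r$ or has at least $M$ terminals. The only region of level 0 has ball $\{r\}$, and the only region of level $I$ has ball $V$. The *children* of a region are the regions of the preceding level contained in it. The *home* of a vertex is the lowest region whose ball contains it.

Let $Y$ be a region of positive level. Its *nodes* are its children and the vertices with home $Y$. If $r\in Y$, the child containing $r$ is the *sink* of $Y$. Otherwise we add an artificial node as the sink. There are two kinds of edges, with lengths $\ell$.

- An *ordinary edge* joins any two non-artificial nodes. Its length is the distance between them, with a child $X$ standing for the set $B(X)$, plus a surcharge $3Mt(X)$ for each end that is a child $X$.
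- A *toll edge* of length $8Mt(Y)$ joins the sink to any other node.

A *piece* is a tree on at most $5k$ nodes of one region that contains the sink and at most one vertex of each cluster. The *demands* are the terminals other than $r$ and the regions not containing $r$. Each demand is a node of exactly one region.

**Problem LP:**

$$\min\sum_K\ell(K)x_K\quad\text{s.t.}\quad\sum_{K\ni d}x_K\ge1\ \text{ for every demand }d,\qquad x\ge0.$$

Here $K$ ranges over the pieces. The toll edges make LP feasible. Its optimum is positive, and its size is polynomial for fixed $\varepsilon$.

An optimal dual solution gives nonnegative prices to the demands. Their sum is the optimum of LP, and their sum within a piece $K$ is at most $\ell(K)$. Move the price of each region to one of its terminals. Then average over a uniformly random shift, and call the resulting vector $\pi^R\in\mathbb R_{\ge0}^V$. It is supported on $R$, and $\pi^R(V)$ is the mean optimum of LP.

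The balls change at only polynomially many rational values of $\mu$. We use one representative for each interval between these values, so $\pi^R$ is computed exactly in polynomial time.

### 3.2 The rounding procedure

The procedure receives an optimal solution $x$ of LP and an index $h\in\{1,\dots,M\}$. It repeatedly buys parts of tours around pieces and selects nodes on them.

**Anchors.** In each region $Y$, choose a maximal family of disjoint *blocks*, independently of $h$. A block is an ordered set of $M$ terminals with home $Y$ that is connected in the graph of the level of $Y$. The *anchors* are $r$ and the $h$-th terminal of every block.

**States and shares.** A node is *undecided*, *selected* or *discarded*. Initially the sinks are selected. The non-terminals in the cluster of an anchor are discarded and no longer count as members of that cluster. All other nodes are undecided.

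During the rounding, each region that is a demand is treated as the terminal of a new cluster of its own. We ignore the cluster $\{r\}$. We pad every other cluster with dummy nodes, lying in no piece, so that it has one terminal and exactly $\rho-1$ non-terminals.

A cluster is always in one of three states:

- *open:* all its nodes are undecided;
- *safe:* its terminal is discarded and its other nodes are undecided;
- *closed:* one node is selected and the others are discarded.

The *share* $P_v$ is 1 for a selected node and 0 for a discarded node. For an undecided node it is $1/q$ in an open cluster and $1/(q-1)$ in a safe cluster.

**Active arcs.** Root each piece at its sink and fix a depth-first tour. Each edge gives a *down arc* and a later *up arc*. Different pieces have separate arcs. Initially all arcs are *active*, except those leaving the sink. An edge is *double* if both its arcs are active. A piece *offers* an undecided node if one of its active arcs leaves that node. We maintain two invariants in each piece.

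**(I1)** No active arc leaves a selected node. At any other node, list the incident active arcs in tour order. Then every entering arc $\beta$ is immediately followed by a leaving arc $\alpha$.

**(I2)** The piece offers all its undecided terminals.

In (I1) we call $\alpha$ the *successor* of $\beta$, and $\beta$ the *predecessor* of $\alpha$. At the start and after every step we *prune*, applying two rules for as long as possible.

1. Deactivate an arc without a predecessor, unless it leaves an undecided terminal.
2. Deactivate both arcs of a double edge whose up arc is the successor of its down arc, unless its lower end is an undecided terminal.

**Events.** A node is *reached* once a piece has been bought while offering it. For an undecided node $v$, let $y_v$ be the sum of $x_K$ over the pieces now offering $v$. Define

$$(f_v,\theta_v)=\begin{cases}(y_v,\,1)&\text{if $v$ is not reached and }y_v\le1,\\ (1,\,1/y_v)&\text{if $v$ is not reached and }y_v>1,\\ (1,\,0)&\text{if $v$ is reached.}\end{cases}$$

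By (I2), an undecided terminal has $f_v=1$. For it we put $\lambda_v=0$ and $a_v=1$. For an undecided non-terminal $v$, let $f_*$ be the minimum of $f$ over the non-terminals of its cluster, and put

$$\lambda_v=\frac2q(f_v-f_*),\qquad a_v=1-(q-1)P_v\lambda_v. \tag{1}$$

Note that $0\le\lambda_v\le2/3$ and $0<a_v\le1$.

An *event* $\omega$ has a *label*. This is either a piece $K$, with weight $x_K$, or a reached undecided node, with weight 1. The event also contains independent random data: a uniform number $\xi\in[0,1]$, and two coins for every undecided node $v$, with success probabilities $\theta_v$ and $a_v$. We write $|\cdot|$ for the resulting measure on events, without normalizing it.

An undecided node $v$ is *called* if the label is $v$, or if the label is a piece offering $v$ and the first coin of $v$ succeeds. Calls of $v$ have measure $f_v$, and an event calls at most one node per cluster. A called node is *accepted* if its second coin succeeds.

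Let $S_v$ be the set of events accepting $v$, and let $s_v=|S_v|=a_vf_v$. For a discarded node put $S_v=\emptyset$ and $s_v=0$.

**Deactivation sets.** In each piece we process the active arcs in tour order. For an arc $\alpha$ leaving $v$, we define a set $E(\alpha)$ of measure $1-s_v$, disjoint from $S_v$, and put

$$Z(\alpha)=S_v\cup E(\alpha),\qquad\text{so that } |Z(\alpha)|=1.$$

If $v$ is an undecided terminal, take $E(\alpha)=\emptyset$. Otherwise $\alpha$ has a predecessor $\beta$, and we choose $E(\alpha)\subseteq Z(\beta)\setminus S_v$. If $\beta$ is the up arc of a double edge whose down arc $\delta$ has an up arc as predecessor, we also require

$$E(\alpha)\supseteq Z(\beta)\cap E(\delta). \tag{2}$$

The required part has measure at most $1-s_v$, and $|Z(\beta)\setminus S_v|\ge1-s_v$. We attain the exact measure by adding to the required part the events of $Z(\beta)\setminus S_v$ with $\xi$ below a suitable threshold.

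Put $F(\alpha)=Z(\alpha)$ for every active arc other than the down arc of a double edge. For a double edge with down arc $\delta$ and up arc $\beta$, let $\alpha$ be the successor of $\beta$ and put

$$F(\delta)=Z(\delta)\cup\bigl(Z(\beta)\setminus E(\alpha)\bigr)\cup Z_0. \tag{3}$$

Here $Z_0=Z(\delta')$ if $\delta$ has a down arc $\delta'$ as predecessor, and $Z_0=\emptyset$ otherwise.

**One step.** We keep counters $C$ and $Q_v$, initially zero. An event $\omega$ is executed as follows.

1. If its label is a piece $K$, *buy* $K$: add the lengths of its active arcs to $C$, and for each double edge $e$ of $K$ with upper end $v$, add $\ell(e)$ to $Q_v$.
2. Select each accepted node and discard the rest of its cluster. If a node is called but not accepted, discard the terminal of its cluster, so that the cluster is safe.
3. In all pieces, deactivate the arcs $\alpha$ with $\omega\in F(\alpha)$. Then prune.

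The amount $Q_v$ will be refunded if $v$ is eventually selected. We use the potential

$$\Psi=C-\sum_vP_vQ_v+\sum_Kx_K\sum_{e\in K}\ell(e)\varphi_K(e).$$

Here $\varphi_K(e)$ is 0 if $e$ has no active arc, 1 if it has one, and $2-P_v$ if it is double with upper end $v$.

While some cluster is not closed, the procedure recomputes the events and sets above. It then executes an event that does not increase $\Psi$ and *makes progress*, meaning that it deactivates an arc or makes a node newly reached, selected or discarded. Proposition 1 shows that such an event exists. At the end it returns the transversal consisting of $r$ and the selected vertices.

### 3.3 The approximation algorithm

**Input:** An instance satisfying A1 and A2.

**Output:** A tree whose vertex set is a transversal.

For each choice of $r$, give every vertex *load* zero and perform $N=\rho m(M+1)$ rounds of the following steps.

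1. Form $R$ by taking a vertex of least load from every cluster.
2. Solve LP for all representative shifts and compute $\pi^R$.
3. Round each solution with every $h\in\{1,\dots,M\}$. Record a minimum spanning tree of each returned transversal.
4. Add $\pi^R_v/\pi^R(V)$ to the load of each vertex $v$.

Output the cheapest recorded tree.

### 3.4 Auxiliary results

**Lemma 1.** *Every terminal of a region $Y$ is within $2Mt(Y)$ of an anchor in $Y$. Hence every vertex of $B(Y)$ is within $3Mt(Y)$ of such an anchor.*

**Proof.** Use induction on the level, and write $t=t(Y)$. If $|Y|<M$, then $r\in Y$ and $r$ is close enough.

Otherwise the given terminal lies in a connected set of $M$ terminals of $Y$, which has diameter less than $Mt$. By maximality of the blocks, this set meets a block of $Y$ or a child of $Y$. From a point of a block, an anchor is within $Mt$. From a terminal of a child, an anchor is within $2Mt/2^L\le Mt$ by induction. ■

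**Lemma 2.** *For every transversal $R$ and every feasible tree $T$ containing $r$,*

$$\pi^R(V(T))\le(1+1/M)\,c(T).$$

**Proof.** For a fixed shift, let $b(X)$ count the edges of $T$ with exactly one end in $B(X)$. Put $\Gamma=\sum_Xt(X)b(X)$, summed over all classes.

We first bound the mean of $\Gamma$. Suppose that an edge $uw$ has $u\in B(X)$ and $w\notin B(X)$. Then $X$ is the class of a terminal nearest to $u$, and the radius $z=\mu t(X)$ satisfies

$$c(u,R)\le z<c(u,R)+c(u,w).$$

The thresholds $t$, over all levels and all $\sigma$, are $c_{\min}$ times distinct powers of two. So the intervals $(t/4,t/2]$ are disjoint. A given threshold is used with probability $1/L$, and its radius then has density $4/t$ on this interval. Each of the two orientations of $uw$ therefore contributes at most $4c(u,w)/L$ to the mean of $\Gamma$. That mean is at most $8c(T)/L$.

Now fix the shift. *Mark* each demand that is a vertex of $T$ or a region whose ball meets $T$. We shall cover the marked demands by pieces of total length at most $c(T)+19M\Gamma$.

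For a region $Y$ of positive level, take the subgraph of $T$ induced by $B(Y)$ and contract the part in each child's ball. Keep a spanning tree of each component, using ordinary edges. Every edge of $T$ is used in at most one region, and the surcharges total at most $3M\Gamma$. A component without the sink does not contain $r$, so some edge of $T$ leads from it out of $B(Y)$. There are thus at most $b(Y)$ such components.

Root each component, at the sink if it is present. While possible, take a lowest node $w$ with at least $k$ marks strictly below it. Each subtree rooted at a child of $w$ has at most $k$ marks. Collect such subtrees until they hold between $k$ and $2k-1$ marks. Detach them, together with their edges to $w$ and a copy of $w$. This splits the component into edge-disjoint trees with at most $2k$ marks each.

Drop the trees without marks. In the others, repeatedly delete unmarked vertices of degree one and shortcut unmarked vertices of degree two. Add a toll edge wherever the sink is missing. The resulting trees have at most $4k+1$ nodes, and their vertices belong to $T$, so they are pieces.

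If $Y$ has $n_Y$ marked nodes, we have used at most $b(Y)+n_Y/k$ toll edges in $Y$. Each marked node is, or belongs to, a class $X\subseteq Y$ of the preceding level. The ball of $X$ meets $T$ and avoids $r$, so $b(X)\ge1$. Such a class accounts for at most $M$ marked nodes. As $t(Y)=2^Lt(X)$, we get

$$t(Y)\,n_Y/k\le\sum_Xt(X)b(X),$$

summed over these classes. All the tolls together therefore cost at most $16M\Gamma$, which gives the claimed cover.

Every price placed on a vertex of $T$ comes from a marked demand. By dual feasibility these prices total at most $c(T)+19M\Gamma$. Averaging over the shift finishes the proof, since $19M\cdot8/L=1/M$. ■

**Lemma 3.** *The invariants (I1) and (I2) hold initially and are preserved by every event.*

**Proof.** They hold for the initial tours. Consider an event $\omega$, before pruning. If it selects $v$, then $\omega\in S_v$, so all arcs leaving $v$ are deactivated.

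Suppose that $v$ remains unselected and that an arc $\beta$ entering $v$ survives. Let $\alpha$ be its old successor. Since $\omega\notin S_v\cup Z(\beta)$, we have $\omega\notin Z(\alpha)$. By (3), $\alpha$ can be deactivated only if it is the down arc of a double edge and $\omega\in Z(\beta')\setminus E(\alpha')$. Here $\beta'$ is the up arc of that edge and $\alpha'$ is the successor of $\beta'$.

In that case $\beta'$ is deactivated too, and $\omega\notin Z(\alpha')$. The predecessor of $\alpha'$ is an up arc, so the same alternative applies to $\alpha'$. Repeating the argument, we find that the first surviving arc after $\beta$ at $v$ exists and leaves $v$. This proves (I1).

By (I1), the last active arc leaving an undecided terminal $v$ is not the down arc of a double edge. Its deactivation set is therefore $S_v$, which proves (I2).

The first pruning rule removes an arc that is not a successor and does not leave an undecided terminal. The second removes all active arcs at the lower end, which is not an undecided terminal. At the upper end it removes two consecutive arcs that are followed by a leaving arc. Both rules preserve the invariants. ■

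**Lemma 4.** *Let a double edge have down arc $\delta$, up arc $\beta$ and undecided upper end $v$. Then*

$$|F(\beta)|=1,\qquad|F(\beta)\cap F(\delta)|\ge s_v,\qquad|F(\delta)|\ge1+\max\{0,\,s_v-\theta_va_v\}.$$

**Proof.** Let $\alpha$ be the successor of $\beta$. The first claim holds by construction. The second holds because both sets contain $Z(\beta)\setminus E(\alpha)$, which has measure $s_v$. Also $|F(\delta)|\ge|Z(\delta)|=1$. It remains to prove $|F(\delta)|\ge1+s_v-\theta_va_v$.

Say that a set $Z$ of events *depends only on* a node set $A$ if $Z\subseteq\bigcup_{w\in A}S_w$ and membership in $Z$ is determined by the label, by $\xi$ and by the coins of $A$. If $v\notin A$, then $Z$ has no event with label $v$, and independence of the coins gives

$$|Z\cap S_v|\le\theta_va_v|Z|. \tag{4}$$

Induction along the tour gives two facts for every active arc $\gamma$.

(a) The sets $E(\gamma)$ and $Z(\gamma)$ depend only on the tails of $\gamma$ and of earlier arcs.

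(b) If $\gamma$ leaves an undecided terminal or has an up arc as predecessor, these sets depend only on the tail of $\gamma$ and its descendants.

For (b), note that after pruning every active up arc satisfies its hypothesis. So does the down arc in any instance of (2).

Suppose first that $\delta$ has a down arc $\delta'$ as predecessor. The tour first visits $v$ at the end of $\delta'$. By (a) and (4),

$$|F(\delta)|\ge|S_v\cup Z(\delta')|\ge1+s_v-\theta_va_v.$$

Otherwise (2) holds, either by construction or because $v$ is a terminal and $E(\delta)=\emptyset$. Then $F(\delta)$ contains the disjoint sets $Z(\delta)$ and $Z(\beta)\setminus(S_v\cup E(\alpha))$. Their measures are 1 and $s_v-|Z(\beta)\cap S_v|$. By (b), inequality (4) applies to $Z(\beta)$, and the claim follows. ■

Next we measure the share that an undecided node $v$ loses to its cluster. Suppose that another node $w$ of the cluster is called, and average over the second coin of $w$. If $v$ is the terminal, it loses $P_v$. Otherwise its mean loss is

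$$P_v-\frac{1-a_w}{q-1}=P_v(1-\lambda_w)\ge0.$$

Accordingly, summing over the other undecided nodes $w$ of the cluster, we define

$$\Lambda_v=\begin{cases}P_v\sum_{w\ne v}f_w&\text{if $v$ is the terminal},\\ P_v\sum_{w\ne v}f_w(1-\lambda_w)&\text{otherwise.}\end{cases}$$

**Lemma 5.** *Every undecided node $v$ satisfies $(1-P_v)a_v+P_vs_v\ge P_v+\Lambda_v$.*

**Proof.** For a terminal, the left side is 1 and the right side is at most $\rho/q\le1$.

Let $v$ be a non-terminal. Put $g(f)=f\,(1-2(f-f_*)/q)$, and let $G=\sum_wg(f_w)$, summed over the $\rho-1$ non-terminals of the cluster. We claim that

$$G\le q-3+2f_*. \tag{5}$$

One term of $G$ equals $f_*$, which settles $\rho=2$. For $\rho=3$, the other term is at most

$$\max_f g(f)=\frac q8\Bigl(1+\frac{2f_*}q\Bigr)^2\le\frac q8+f_*,$$

and $q/8=q-3$. For $\rho\ge4$, the function $g$ is increasing on $[0,1]$. Hence

$$G\le f_*+(\rho-2)\Bigl(1-\frac{2(1-f_*)}\rho\Bigr)\le\rho-3+2f_*,$$

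because $2(\rho-2)\ge\rho$. This proves (5).

Let $\tau=1$ if the cluster is open and $\tau=0$ if it is safe, so that $1/P_v=q-1+\tau$. After division by $P_v$, the assertion reads

$$a_v\,(1/P_v-1+f_v)\ge1+\tau+G-f_v(1-\lambda_v).$$

By (1) and $f_v\le1$, the left side is at least $q-2+\tau+f_v-(q-1)\lambda_v$. The left side minus the right side is therefore at least

$$q-3+2f_v-q\lambda_v-G=q-3+2f_*-G\ge0.\qquad■$$

## 4. Performance bounds

**Proposition 1.** *While some cluster is not closed, there is an event that makes progress and does not increase $\Psi$. For fixed $\varepsilon$, the rounding procedure runs in polynomial time.*

**Proof.** We show that $\int\Delta\Psi\,d\omega\le0$. Let $P'_v$ be the share after the event. The term $-P_vQ_v$ changes by

$$-(P'_v-P_v)Q_v-P'_v\,\Delta Q_v.$$

The first part vanishes unless $v$ is undecided and reached. In that case $s_v=a_v$. A call of $v$ that is not accepted does not lower its share, so Lemma 5 gives

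$$\int(P'_v-P_v)\,d\omega\ge(1-P_v)a_v-\Lambda_v\ge P_v(1-a_v)\ge0.$$

The first part thus has nonpositive integral.

All remaining changes of $\Psi$ can be attributed to pairs $(K,e)$ with $e\in K$. We bound the integral for each pair in units of $x_K\ell(e)$. Pruning cannot increase $\Psi$, so we ignore it.

If $e$ has one active arc, buying $K$ contributes 1 and deactivation saves 1. If $e$ is double with a discarded upper end, buying contributes 2 and deactivation saves at least 2.

Now let $e$ be double, with down arc $\delta$, up arc $\beta$ and undecided upper end $v$. We omit the subscript $v$. There are three contributions.

*Purchase.* When the label is $K$, the node $v$ is accepted with probability $\theta a$. Otherwise its share does not fall, since $K$ contains no other node of its cluster. The changes of $C$ and $Q_v$ together contribute at most

$$2-P-(1-P)\theta a.$$

*Deactivation.* At the old share, losing one arc saves $1-P$ and losing both saves $2-P$. By Lemma 4 the total saving is

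$$(1-P)\bigl(|F(\beta)|+|F(\delta)|\bigr)+P\,|F(\beta)\cap F(\delta)|\ge(1-P)\bigl(2+\max\{0,s-\theta a\}\bigr)+Ps.$$

*Change of share.* If both arcs survive, $\varphi_K(e)$ changes by $P-P'$. This is positive only when another node $w$ of the cluster of $v$ is called. Since $w\notin K$, the survival of the two arcs does not depend on the second coin of $w$. Averaging over that coin gives the nonnegative loss used to define $\Lambda$. So this contribution is at most $\Lambda$.

The net contribution of $e$ is at most

$$P+\Lambda-(1-P)\max\{\theta a,s\}-Ps.$$

We have $\max\{\theta a,s\}=a$, because $\theta=1$ or $f=1$. By Lemma 5 the contribution is nonpositive.

An event without progress changes only the counters and has $\Delta\Psi\ge0$. Events with progress have positive measure: an open cluster has an undecided terminal, a safe cluster has a reached undecided node, and both have $s_v>0$. Hence some event with progress has $\Delta\Psi\le0$.

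Progress is irreversible, so the number of steps is polynomial. For a given label, at most $10k$ coins matter. The thresholds on $\xi$ divide $[0,1]$ into polynomially many intervals. They have polynomial encoding length, since they are recomputed from $x$ at every step, along tours of bounded length. All distinct outcomes of a step can therefore be listed and evaluated in polynomial time. ■

**Proposition 2.** *For some $h\in\{1,\dots,M\}$, the returned transversal has a spanning tree of cost at most*

$$\Bigl(1+\frac1M\Bigr)\Bigl(2-\frac1q\Bigr)\sum_K\ell(K)x_K.$$

**Proof.** Fix $h$, and let $W$ be the set of nodes selected at the end. It contains all sinks, all regions that are demands, and all anchors other than $r$.

*Walks.* Every $w\in W$ that is not a sink has been reached. Consider the first purchase that offered $w$, and the arcs active at that moment. Start with the last arc leaving $w$, and follow successors until a node $w'\in W$ is met. This is possible by (I1).

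If $w'$ is not a sink, there are two cases. Either $w'$ was first offered in an earlier purchase, or it is first offered in this one and its last leaving arc comes later than that of $w$. So following the pointers $w\mapsto w'$ always leads to the sink of the region.

Walks from the same purchase share no arc, because predecessors are unique and the inner nodes of a walk lie outside $W$. No walk uses the down arc of a double edge whose upper end is in $W$, because that arc is not the last one leaving its tail. The total length of the walks is therefore at most

$$C-\sum_{v\in W}Q_v\le\Psi_{\rm final}\le\Psi_{\rm initial}.$$

*From walks to a tree.* By induction on the level, we connect the returned vertices in each ball $B(Y)$, where $Y$ is a region. We pay with the walks of $Y$ and of the regions below it. Level 0 is trivial. Suppose that the children of $Y$ have been treated, and put $t=t(Y)$.

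The inner nodes of a walk are vertices of $V$. A walk without a toll edge can thus be replaced by a single edge of no greater cost. At an end that is a child, we use an anchor of that child. The surcharge pays for this by Lemma 1.

Suppose that $j$ walks of $Y$ end with a toll edge. At this point there are at most $j+1$ components. For each of these $j$ walks, join its start to an anchor of $Y$, unless the start is a child and so already contains one. By Lemma 1 this costs at most the ordinary part of the walk plus $3Mt$. Now every component contains an anchor of $Y$.

Assign each terminal of $Y$ to an anchor of $Y$ within distance $2Mt$, assigning anchors to themselves. While there are several components, two terminals at distance at most $t$ are assigned to different components, since $Y$ is a class. Join their anchors, at cost at most $(4M+1)t\le5Mt$. At most $j$ such edges are needed, and the remaining $5Mt$ of each toll pays for them.

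The top ball is $V$, so the returned transversal has a spanning tree of cost at most $\Psi_{\rm initial}$.

*Choice of $h$.* Initially $\varphi_K(e)\le2-1/q$, unless the upper end of $e$ is discarded, in which case $\varphi_K(e)\le2$. A terminal lies in at most one block, so a vertex is initially discarded for at most one value of $h$. The mean of the initial $\varphi_K(e)$ over $h$ is therefore at most

$$2-\frac1q+\frac1{qM}\le\Bigl(1+\frac1M\Bigr)\Bigl(2-\frac1q\Bigr).\qquad■$$

It remains to show that some round has a cheap linear program. Let $T^*$ be an optimal tree, and consider the run with $r\in T^*$. Let $z$ be the least value of $\pi^R(V)$ over its $N$ rounds.

Each round adds total load 1, and only to least loaded vertices of the clusters. Two loads in one cluster therefore never differ by more than 1. By A1, each vertex has at least $1/\rho$ times the load of its cluster, minus 1. As $T^*$ meets every cluster, its final load is at least

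$$\frac N\rho-m=\frac N\rho\cdot\frac M{M+1}.$$

By Lemma 2, each round adds at most $(1+1/M)\,OPT/z$ to the load of $T^*$. Comparing the two bounds gives

$$z\le\rho\,(1+1/M)^2\,OPT.$$

In the round attaining $z$, some shift has LP optimum at most $z$. Proposition 2 now yields

$$APP\le\Bigl(1+\frac1M\Bigr)^3\rho\Bigl(2-\frac1q\Bigr)OPT\le(1+\varepsilon)\,\kappa(\rho)\,OPT.$$

For fixed $\varepsilon$, the numbers of roots, rounds, representative shifts, levels and pieces are all polynomial in the input size. Together with Proposition 1, this proves the main result.

**Theorem 2.** *For every fixed $\varepsilon>0$, the GMST problem under A1 and A2 has a deterministic polynomial time algorithm with*

$$\frac{APP}{OPT}\le(1+\varepsilon)\cdot\begin{cases}10/3&\text{if }\rho=2,\\ 41/8&\text{if }\rho=3,\\ 2\rho-1&\text{if }\rho\ge4.\end{cases}$$

*The degree of the polynomial depends on $\varepsilon$ but not on $\rho$.* ■

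For fixed $\rho$, rescaling $\varepsilon$ gives the additive form $\kappa(\rho)+\varepsilon$. The degree of the polynomial is very large, so the result concerns approximability rather than practical computation. Under the Unique Games Conjecture and $\mathcal P\ne\mathcal{NP}$, Theorems 1 and 2 place the threshold at exactly $2\rho-1$ for each fixed $\rho\ge4$. They place it in $[3,\,10/3]$ for $\rho=2$ and in $[5,\,41/8]$ for $\rho=3$, and we leave these two values open.
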